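# Exact smoothing by random perturbation in median regression, with applications to inference and variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract** We study median regression in which the absolute residuals carry independent standard exponential weights. For any fixed design, any independent errors and any fixed convex penalty that makes the criterion coercive, the unconditional law of this estimator is exactly that of a second convex M-estimator. If the errors have regular positive densities near their median, the second loss is locally close to squared loss. Two consequences are proved for errors whose densities are also symmetric near the median; no moments are required. First, the average of $N\to\infty$ perturbed fits is asymptotically normal with the classical $L_1$ variance, and perturbation standard errors and percentile intervals are valid, on every design with $p$ variables whose largest leverage $h$ keeps $h\log(pN)$ below a small constant. Balanced designs may thus have $p$ of order $n/\log n$, whereas the unperturbed estimator can fail once $p^2/n\to\infty$. Second, under restricted eigenvalue and leverage conditions, about $\log_2 s$ suitably tuned linear programs find the $s$ relevant variables when $n\gtrsim s\log p$ and their coefficients are $\gtrsim\sqrt{\log p/n}$ in size. The refitted estimator has the oracle property.

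**Keywords** Median regression · Perturbation · Bayesian bootstrap · Leverage · Lasso · Oracle property

## 1 Introduction

Suppose that

$$Y_i=x_i^T\beta_0+e_i,\qquad 1\le i\le n,$$

where the $x_i^T$ are the rows of a known $n\times p$ matrix $X$ and the errors are independent. The $L_1$ estimator $\hat\beta_{L_1}$ minimizes $\sum_i|Y_i-x_i^T\beta|$. It needs no moments of the errors and is computed by linear programming. Its variance involves the unknown error density, so it is often assessed by refitting with random weights (Rubin 1981; Rao and Zhao 1992; Jin et al. 2001).

Xu and Ying (2010) showed that linear programs can carry out selection, estimation and inference together. They gave each coefficient its own Lasso penalty, as did Zou (2006) and Wang et al. (2007). They proved the oracle property of Fan and Li (2001) and obtained standard errors by minimizing

$$\sum_{i=1}^n\omega_i|Y_i-x_i^T\beta|+\sum_{j=1}^p\lambda_j|\beta_j|, \tag{1}$$

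with standard exponential $\omega_i$ in their numerical work. Their theory keeps $p$ fixed. We ask how large a model such a programme can handle.

For least squares, small maximal leverage makes every contrast asymptotically normal (Huber 1973). For smooth robust losses, Portnoy (1985) and Mammen (1989) reach roughly $p^{3/2}/n\to0$. Lei et al. (2018) use Poincaré-type inequalities to treat $p$ proportional to $n$, for smooth strongly convex losses, light tails and designs satisfying further conditions. Gaussian designs can be handled by rotational invariance (El Karoui et al. 2013). For the absolute loss on general designs, Welsh (1989) and He and Shao (2000) need about $p^3/n\to0$. Kernel smoothing improves this to $p^{8/3}/n\to0$ (He et al. 2023). Random weighting in growing dimension is studied there and by Pan and Zhou (2021).

In sparse models with $s$ nonzero coefficients, Belloni and Chernozhukov (2011) and Wang (2013) give convergence rates for the penalized $L_1$ estimator. Fan et al. (2014) recover the oracle fit when the coefficients exceed a multiple of $\sqrt{s\log p/n}$. The level $\sqrt{\log p/n}$ is reached by Zhang (2013) for least squares and by Tan et al. (2022) for a kernel-smoothed quantile loss. These last arguments use curvature of the loss, which the absolute value lacks.

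In the present paper we show that the random weights in (1) supply this curvature. The law of a convex regression estimator turns out to depend only on the distribution of each score at each single point. The step-function score of (1) can therefore be exchanged for a nearly linear one *without changing the law of the estimator*. No bandwidth or approximation is involved. The argument combines the classical formula for the law of a one-dimensional M-estimator (Huber 1964) with Lindeberg's device of replacing one observation at a time. To our knowledge the resulting identity is new.

We apply it to errors with regular densities that are symmetric near zero. For these we obtain a Bahadur representation whose remainder depends on the design only through its leverage. We also obtain valid perturbation inference for $p$ up to order $n/\log n$ in balanced designs and, under further design conditions, the oracle property at sample size of order $s\log p$. The quantile results cited above do not assume symmetry. Without it, we prove for balanced designs that the intervals are valid when $p^2/n\to0$ and that the standard errors are consistent when $p^3/n^2\to0$.

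Section 2 proves the identity. Section 3 gives the representation and the inference results, and Sect. 4 treats variable selection. Section 5 contains examples on the role of the conditions.

## 2 Randomly perturbed $L_1$ estimator

Let $F_i$ be the distribution function of $e_i$. Let $\omega_1,\dots,\omega_n$ be independent standard exponential variables, independent of the errors. We write $\|\cdot\|$ for the Euclidean norm. Fix $M\in(0,\infty]$ and a nonrandom convex function $J:\mathbb R^p\to[0,\infty)$ such that $\|X\beta\|+J(\beta)\to\infty$ as $\|\beta\|\to\infty$. Define $\hat\beta^*$ as the minimizer of

$$Z^*(\beta)=\sum_{i=1}^n(\omega_i\wedge M)\,|Y_i-x_i^T\beta|+J(\beta). \tag{2}$$

Among several minimizers we always take the one of least norm. A finite $M$ is needed only in Sect. 4. For a convex function on $\mathbb R$, a prime denotes the right derivative.

**Proposition 1** *Let $(\rho_i)_{i\le n}$ and $(\tilde\rho_i)_{i\le n}$ each consist of independent random convex functions from $\mathbb R$ to $\mathbb R$. Suppose that $\rho_i'(t)$ and $\tilde\rho_i'(t)$ have the same distribution for every $i$ and every fixed $t$. If $\sum_i\rho_i(x_i^T\beta)+J(\beta)$ and $\sum_i\tilde\rho_i(x_i^T\beta)+J(\beta)$ almost surely attain their minima, then their minimizers have the same distribution.*

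*Proof* First add $\nu\|\beta\|^2$, $\nu>0$, to both criteria. We may take the two families independent and replace one function at a time, conditionally on the others. The criterion then has the form $Q(\beta)+\rho(x^T\beta)$, where $Q$ is nonrandom, finite and strongly convex. We may assume $x\ne0$.

Let $\beta(t)$ minimize $Q$ on the hyperplane $x^T\beta=t$, and put $m(t)=Q(\beta(t))$. The curve $\beta(\cdot)$ is continuous and $m$ is strongly convex. The minimizer of the criterion is $\beta(T)$, where $T$ minimizes $m+\rho$. By convexity,

$$P(T\le t)=P\{\rho'(t)\ge-m'(t)\}.$$

The right side is unchanged by the replacement, and hence so is the law of $\beta(T)$.

As $\nu\downarrow0$, the minimizer of each of the two original criteria with the added term converges to its least-norm minimizer. This completes the proof. □

Let $G$ be the distribution function of the Laplace density $e^{-|z|}/2$, and let $\xi_1,\dots,\xi_n$ be independent with this law. Define

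$$\psi_i(z,v)=\begin{cases}\log\dfrac{1-F_i(v)}{1-G(z)},&F_i(v)\le G(z),\\[2ex] \log\dfrac{G(z)}{F_i(v)},&F_i(v)>G(z),\end{cases}$$

and let $\psi_i^M$ be its truncation to $[-M,M]$.

**Theorem 1** (Exact smoothing) *For arbitrary $X$ and $F_1,\dots,F_n$, the law of $\hat\beta^*$, taken over both errors and weights, equals the law of the minimizer $\tilde\beta$ of*

$$\tilde Z(\beta)=-\sum_{i=1}^n\int_0^{x_i^T(\beta-\beta_0)}\psi_i^M(\xi_i,t)\,dt+J(\beta). \tag{3}$$

*Proof* Put $s_i(v)=1$ if $e_i>v$ and $s_i(v)=-1$ otherwise. The right derivative of $v\mapsto\omega_i|e_i-v|$ is $-\omega_is_i(v)$. For $t\ge0$,

$$P\{\omega_is_i(v)>t\}=\{1-F_i(v)\}e^{-t},\qquad P\{\omega_is_i(v)<-t\}=F_i(v)e^{-t}.$$

The variable $U=G(\xi_i)$ is uniform on $(0,1)$. We have $\psi_i(\xi_i,v)>t$ exactly when $1-U<\{1-F_i(v)\}e^{-t}$, and $\psi_i(\xi_i,v)<-t$ exactly when $U<F_i(v)e^{-t}$. Thus

$$\omega_is_i(v)\overset d=\psi_i(\xi_i,v)\quad\text{for each }v, \tag{4}$$

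and the same holds after truncation.

As a function of $v$, $\psi_i^M(\xi_i,v)$ is nonincreasing and right-continuous. It has a positive limit at $-\infty$ and a negative limit at $+\infty$. Hence (3), like (2), is convex and coercive, and Proposition 1 applies. □

The applications use the following conditions.

(C.1) $F_i(0)=1/2$, and on $[-r_0,r_0]$ each $F_i$ has a density $f_i$ with $0<f_-\le f_i(0)\le f_+$ and $|f_i(v)-f_i(0)|\le L|v|$.

(C.2) $f_i(v)=f_i(-v)$ for $|v|\le r_0$.

The errors may be heteroscedastic, and their tails may be asymmetric and arbitrarily heavy. The letters $c,C$ denote positive constants that depend only on $r_0,f_-,f_+,L$. In a hypothesis, $c$ is understood to be sufficiently small.

Put $d_i=2f_i(0)$ and $D=\mathrm{diag}(d_i)$. For $r>0$, let $\bar v$ be the truncation of $v$ to $[-r,r]$, and set

$$\phi_i(z,v)=\psi_i(z,\bar v)-d_i(v-\bar v),\qquad \eta_i(z,v)=\phi_i(z,v)-z+d_iv .$$

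Without a subscript, $\psi,\phi,\eta$ act on vectors coordinatewise.

**Proposition 2** *Under (C.1) there are constants $C_0$ and $r<r_0$, with $2C_0r\le f_-\wedge1$ and $3f_+r\le1$, such that $\eta_i(z,0)=0$ and*

$$|\eta_i(z,v)-\eta_i(z',v')|\le C_0(|\bar v|\vee|\bar v'|)(|z-z'|+|\bar v-\bar v'|). \tag{5}$$

*The slope of $\phi_i$ lies in $[1/2,1]$ as a function of $z$, and in $[-3f_+,-f_-]$ as a function of $v$. Under (C.2), $\phi_i(-z,-v)=-\phi_i(z,v)$.*

*Proof* Substitution gives $\psi_i(z,0)=z$. For small $|v|$ we have $|F_i(v)-1/2|\le C|v|\le1/4$, and $\psi_i$ is absolutely continuous in each argument.

Its derivative in $v$ is $-f_i/(1-F_i)$ or $-f_i/F_i$. Both equal $-d_i+O(|v|)$.

Its derivative in $z$ is $G'/(1-G)$ or $G'/G$, where $G'=G\wedge(1-G)$. This is at most 1. It equals 1 unless $G(z)$ lies between $1/2$ and $F_i(v)$, and in that case it is $1+O(|v|)$.

Since $\eta_i(z,v)=\psi_i(z,\bar v)-z+d_i\bar v$, integration gives (5) with $C_0$ independent of small $r$. Decreasing $r$ gives the slope bounds. The last claim follows from $F_i(-v)=1-F_i(v)$ and $G(-z)=1-G(z)$. □

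We fix this $r$ from now on. The score $z-d_iv$ is that of weighted least squares, which gives a comparison valid for every penalty.

**Corollary 1** *Assume (C.1) and $M=\infty$. Let $\hat\beta_{LS}$ minimize*

$$\tfrac12\sum_id_i(x_i^T\beta_0+\xi_i/d_i-x_i^T\beta)^2+J(\beta),$$

*and put $w=X(\hat\beta_{LS}-\beta_0)$. On the event $\|w\|_4\le c$, we have $\|X(\tilde\beta-\hat\beta_{LS})\|\le C\|w\|_4^2$.*

*Proof* Let $\check\beta$ minimize (3) with $\phi_i$ in place of $\psi_i$, and put $v=X(\check\beta-\beta_0)$. Monotonicity of the subdifferential of $J$ gives $(v-w)^T\{\phi(\xi,v)-\xi+Dw\}\ge0$. Hence

$$f_-\|v-w\|\le\|\eta(\xi,w)\|\le C_0\|w\|_4^2.$$

If $\|w\|_4\le c$, then $\|v\|_\infty<r$, so $\check\beta$ is a local and therefore global minimizer of $\tilde Z$. The loss is strictly convex in the fitted values near $v$, so $X\check\beta=X\tilde\beta$. □

## 3 Large sample properties

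In this section $J=0$, $M=\infty$ and $X$ has rank $p$. Zero rows may be discarded. Let $h_i=x_i^T(X^TX)^{-1}x_i$ and $h=\max_ih_i$. Then $\sum_ih_i=p$, and $|v_i|\le\sqrt{h_i}\|v\|$ for every $v$ in the column space of $X$.

For $\ell\in\mathbb R^p\setminus\{0\}$, put $\Gamma=X^TDX$ and

$$\sigma_\ell^2=\ell^T\Gamma^{-1}X^TX\Gamma^{-1}\ell,\qquad a=X\Gamma^{-1}\ell/\sigma_\ell .$$

Thus $\|a\|=1$ and $\|a\|_\infty\le\sqrt h$. For identically distributed errors, $\sigma_\ell^2=\ell^T(X^TX)^{-1}\ell/\{4f(0)^2\}$, the classical $L_1$ variance. Finally, let

$$\tau=h\quad\text{if (C.2) holds},\qquad \tau=h+h^2p\quad\text{otherwise}.$$

We use two known facts about the Laplace vector $\xi$. The first is the Poincaré inequality (Bobkov and Ledoux 1997): in any dimension, for Lipschitz $H$,

$$\operatorname{Var}H(\xi)\le4E\|\nabla H(\xi)\|^2. \tag{6}$$

The second is the inequality of Talagrand (1991), in the form given by Maurey (1991). For a Borel set $\mathcal A$ and $t>0$,

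$$P(\xi\notin\mathcal A+6\sqrt tB_2+9tB_1)\le e^{-t}/P(\xi\in\mathcal A), \tag{7}$$

where $B_2$ and $B_1$ are the unit balls of $\|\cdot\|$ and $\|\cdot\|_1$.

### 3.1 Linear representation

By strong convexity, the equation $X^T\phi(\xi,X\delta)=0$ has a unique solution $\delta(\xi)$. Write

$$v=X\delta(\xi),\qquad \tilde T=\ell^T\delta(\xi)/\sigma_\ell,\qquad \tilde R=\tilde T-a^T\xi,\qquad b=E\tilde T.$$

**Proposition 3** *Assume (C.1) and $\tau\le c$. Then*

$$\max_iEv_i^2\le C\tau,\qquad E\|\nabla\tilde R\|^2\le C\tau,\qquad P(\|v\|_\infty\ge r)\le pe^{-c/h}.$$

*Moreover $|b|\le C\sqrt{hp}$, and $b=0$ under (C.2).*

*Proof* Let $v'$ correspond to another value $\xi'$. We have $(v-v')^T\{\phi(\xi,v)-\phi(\xi',v')\}=0$, so Proposition 2 gives

$$f_-\|v-v'\|^2\le\sum_j|\xi_j-\xi_j'|\,|v_j-v_j'|.$$

Consequently

$$\frac{|v_i-v_i'|}{\sqrt{h_i}}\le\|v-v'\|\le C\min\Big\{\|\xi-\xi'\|,\ \sum_j\sqrt{h_j}\,|\xi_j-\xi_j'|\Big\}. \tag{8}$$

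By (6), $\operatorname{Var}v_i\le Ch_i$.

Let $\mu=Ev$. Under (C.2), $v$ is odd in $\xi$, so $\mu=0$. In general, taking expectations in the defining equation gives $\mu^TD\mu=\mu^TE\eta(\xi,v)$. By (5),

$$|\eta_i(\xi_i,v_i)|\le C_0\bar v_i^2\le2C_0(v_i-\mu_i)^2+2C_0r|\mu_i|.$$

Therefore $2f_-\|\mu\|\le C(\sum_ih_i^2)^{1/2}+f_-\|\mu\|$. It follows that $\|\mu\|\le C\sqrt{hp}$ and $|\mu_i|\le Ch\sqrt p$. This proves the bound on $Ev_i^2$. Since $\tilde T=a^TDv$, it also proves the claims about $b$.

Next, $a^T\phi(\xi,v)=0$ gives $\tilde R=a^T\eta(\xi,v)$. By (5), (8) and the Cauchy–Schwarz inequality,

$$|\tilde R(\xi)-\tilde R(\xi')|\le C\Big\{\sum_ia_i^2(|v_i|\vee|v_i'|)^2\Big\}^{1/2}\|\xi-\xi'\|.$$

Letting $\xi'\to\xi$ gives $\|\nabla\tilde R\|^2\le C\sum_ia_i^2v_i^2$ almost everywhere, and the second bound follows.

A median $m_i$ of $v_i$ satisfies $|m_i|\le C\sqrt\tau\le r/2$. Apply (7) to the sets $\{v_i\le m_i\}$ and $\{v_i\ge m_i\}$, and use (8). This gives

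$$P\{|v_i-m_i|>C\sqrt{h_i}(\sqrt t+\sqrt h\,t)\}\le4e^{-t}.$$

For $t=c'/\sqrt{hh_i}$ with a small constant $c'$, the threshold is below $r/2$. When $h\le c'/2$, the function $u\mapsto u^{-1}\exp(-c'/\sqrt{hu})$ increases on $(0,h]$. Summing over $i$ therefore gives

$$P(\|v\|_\infty\ge r)\le4ph^{-1}e^{-c'/h}\le pe^{-c'/(2h)}$$

for small $h$. □

Theorem 1 is an identity of laws, so it does not by itself relate $\hat\beta^*$ to the observed errors. The next theorem establishes that relation.

**Theorem 2** *Assume (C.1) and $\tau\le c$. Outside an event of probability at most $pe^{-c/h}$,*

$$\frac{\ell^T(\hat\beta^*-\beta_0)}{\sigma_\ell}=b+\sum_{i=1}^na_i\omega_i\operatorname{sgn}(e_i)+R, \tag{9}$$

*where $R$ is a function of the errors and weights with $ER^2\le C\sqrt\tau$. The nonrandom term $b$ is zero under (C.2), and $|b|\le C\sqrt{hp}$ in general.*

*Proof* (i) *Localization.* Let $\rho_i$ be the convex function that equals $\omega_i|e_i-t|$ on $[-r,r]$ and satisfies

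$$-\rho_i'(t)=\omega_is_i(\bar t)-d_i(t-\bar t).$$

Let $\delta^*$ minimize $\sum_i\rho_i(x_i^T\delta)$. By (4) and Proposition 1, $\delta^*\overset d=\delta(\xi)$. Hence $\|X\delta^*\|_\infty<r$ outside an event of probability at most $pe^{-c/h}$. In that case $\beta_0+\delta^*$ is a local, and thus global, minimizer of $Z^*$.

That minimizer is almost surely unique. Indeed, for fixed data, $\min Z^*$ is concave in $\omega$ and so is differentiable almost everywhere. The absolute residuals of any minimizer form a supergradient. At a point of differentiability they are therefore constant on the convex set of minimizers. The residuals themselves are then constant there, and $X$ has rank $p$.

Put $T^*=\ell^T\delta^*/\sigma_\ell$, $\zeta_i=\omega_i\operatorname{sgn}(e_i)$ and $R=T^*-b-a^T\zeta$. The $\zeta_i$ are independent, with mean 0 and variance 2. By (6) and Proposition 3, $\operatorname{Var}T^*=\operatorname{Var}\tilde T\le2+C\sqrt\tau$. Thus

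$$ER^2\le4+C\sqrt\tau-2\sum_ia_iE(T^*\zeta_i). \tag{10}$$

(ii) *Smoothing all observations but one.* Take $\xi$ independent of the errors and weights, and fix $i$. Let $\delta^{(i)}$ minimize

$$\rho_i(x_i^T\delta)-\sum_{j\ne i}\int_0^{x_j^T\delta}\phi_j(\xi_j,t)\,dt.$$

Proposition 1, applied conditionally on $(e_i,\omega_i)$, shows that $(\delta^*,\zeta_i)\overset d=(\delta^{(i)},\zeta_i)$.

Put $w=x_i^T\delta^{(i)}$. There is $u\in-\partial\rho_i(w)$ such that

$$ux_i+\sum_{j\ne i}\phi_j(\xi_j,x_j^T\delta^{(i)})x_j=0. \tag{11}$$

Let $z$ be the unique solution of $\phi_i(z,w)=u$, and let $\xi^{(i)}$ be $\xi$ with its $i$th coordinate replaced by $z$. Then $\delta^{(i)}=\delta(\xi^{(i)})$.

For fixed $\xi_{-i}=(\xi_j)_{j\ne i}$, equation (11) recovers $u$, and hence $z$, as a continuous function of $\delta^{(i)}$. The same function recovers $\xi_i$ from $\delta(\xi)$. By Proposition 1, $\delta^{(i)}$ and $\delta(\xi)$ have the same law given $\xi_{-i}$. It follows that $\xi^{(i)}\overset d=\xi$.

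Since $\zeta_i$ is centred and independent of $\xi_{-i}$,

$$E(T^*\zeta_i)=a_iE(z\zeta_i)+\pi_i,\qquad \pi_i=E\big[\{\tilde R(\xi^{(i)})-E(\tilde R\mid\xi_{-i})\}\zeta_i\big].$$

The Cauchy–Schwarz inequality and the one-dimensional case of (6) give $\pi_i^2\le8E(\partial_i\tilde R)^2$. Hence $|\sum_ia_i\pi_i|\le C\sqrt\tau$. Also $E(z\zeta_i)=2-E(z-\zeta_i)^2/2$. In view of (10), it remains to show for each $i$ that

$$E(z-\zeta_i)^2\le C\sqrt\tau. \tag{12}$$

(iii) *Proof of (12).* Proposition 2 gives $|z-u|\le C|w|$. The form of $\rho_i$ then gives

$$|z|\le\omega_i+C|w|,\qquad |z-\zeta_i|\le2\omega_iI(|e_i|\le|w|\wedge r)+C|w|.$$

Let $w_0$ be the value of $v_i$ when $\xi_i$ is replaced by 0. It is independent of $(e_i,\omega_i)$. By (8),

$$E|w_0|\le E|v_i|+Ch\le C\sqrt\tau,\qquad |w-w_0|\le Ch|z|.$$

For small $h$ it follows that $|w|\le2|w_0|+Ch\omega_i$. By (C.1), $P(|e_i|\le t\wedge r)\le Ct$. Since $w\overset d=v_i$, we conclude that

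$$E(z-\zeta_i)^2\le CE\{\omega_i^2(|w_0|+h\omega_i)\}+CEv_i^2\le C\sqrt\tau. \qquad\square$$

*Remark 1* Under (C.2) the remainder in (9) is of order $h^{1/4}$, with no factor depending on $p$. In the location model this is the familiar order $n^{-1/4}$ of Kiefer (1967).

### 3.2 Distributional approximation

Compute $\hat\beta_1^*,\dots,\hat\beta_N^*$ from the same data with independent sets of weights, and put

$$\bar\beta=\frac1N\sum_{k=1}^N\hat\beta_k^*,\qquad \hat\sigma_\ell^2=\frac1N\sum_{k=1}^N\{\ell^T(\hat\beta_k^*-\bar\beta)\}^2.$$

The average $\bar\beta$ is a form of bagging (Breiman 1996), whose smoothing effect in fixed dimension was analysed by Bühlmann and Yu (2002). In limit statements everything may depend on $n$ except the constants in the conditions.

**Theorem 3** *Assume (C.1), $N\to\infty$ and $h\log(pN)\le c$. The following hold for every sequence of contrasts $\ell$.*

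(a) *If (C.2) holds or $h^2p\to0$, then $\hat\sigma_\ell/\sigma_\ell\to1$ in probability.*

(b) *If (C.2) holds or $hp\to0$, then*

$$\frac{\ell^T(\bar\beta-\beta_0)}{\sigma_\ell}=\sum_ia_i\operatorname{sgn}(e_i)+o_p(1)\xrightarrow{d}N(0,1).$$

*In this case, for fixed $\alpha\in(0,1)$, the interval $\ell^T\bar\beta\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_\ell$ covers $\ell^T\beta_0$ with probability tending to $1-\alpha$. So does the interval between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of the $\ell^T\hat\beta_k^*$.*

*Proof* The assumptions imply $h\to0$ and $\tau\to0$. Take the constant in $h\log(pN)\le c$ to be at most half the exponent constant in Theorem 2. Then (9) holds for all $N$ fits with probability tending to one. On this event,

$$T_k:=\ell^T(\hat\beta_k^*-\beta_0)/\sigma_\ell=b+W+V_k+R_k,$$

where

$$W=\sum_ia_i\operatorname{sgn}(e_i),\qquad V_k=\sum_ia_i(\omega_{ik}-1)\operatorname{sgn}(e_i).$$

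By Markov's inequality, $N^{-1}\sum_kR_k^2=o_p(1)$.

Given the data, the $V_k$ are independent with mean 0, variance 1 and fourth moment at most 9. Their empirical mean and variance therefore tend to 0 and 1 in probability. The empirical standard deviations of the $T_k$ and the $V_k$ differ by at most $(N^{-1}\sum_kR_k^2)^{1/2}$. This proves (a).

In (b) we have $b\to0$, which gives the expansion. Since $\sum_i|a_i|^3\le\sqrt h$, the Berry–Esseen theorem shows that the law of $W$ and the conditional law of $V_k$ are within $C\sqrt h$ of $N(0,1)$ in Kolmogorov distance. Thus the empirical distribution function of the $V_k$, and also that of the $V_k+R_k$, converges to $\Phi$ in probability. The empirical $\alpha$-quantile of the $T_k$ is therefore $W+\Phi^{-1}(\alpha)+o_p(1)$. Both coverage statements follow. □

*Remark 2* Call a design balanced if $h=O(p/n)$. With $N=n$, Theorem 3 then allows $p$ up to a small multiple of $n/\log n$ under (C.2). No condition is placed on the eigenvalues of $X^TX$, and no density has to be estimated.

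## 4 Adaptive multi-stage procedure

### 4.1 Selection of variables

Now $p\ge2$ may exceed $n$. Let $S=\{j:\beta_{0j}\ne0\}$ and $s=|S|\ge1$. Let $h_{S,i}$ be the leverages of the submatrix with columns in $S$, and let $h_S$ be their maximum. We assume the following for constants $K,\kappa>0$ and $\epsilon\in(0,1)$.

(C.3) $\|X\delta\|\le K\sqrt n\|\delta\|$ whenever $\delta$ has at most $s$ nonzero entries. Also,

$$\sum_{i\in I}(x_i^T\delta)^2\ge\kappa^2n\|\delta\|^2\quad\text{whenever }|I|\ge(1-\epsilon)n\text{ and }\|\delta\|_1\le13\sqrt s\|\delta\|.$$

This is a restricted eigenvalue condition that survives the deletion of a small fraction of the rows. Constants in this section may also depend on $K,\kappa,\epsilon$. Splitting a vector into blocks of $s$ coordinates, in decreasing order of magnitude, gives the standard consequence

$$\|X\delta\|\le K\sqrt n(\|\delta\|+\|\delta\|_1/\sqrt s)\quad\text{for all }\delta. \tag{13}$$

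Put $M=2+\log(16/\epsilon)$ and draw one set of weights. For $A\subset\{1,\dots,p\}$, let $\hat\beta(A)$ minimize

$$\sum_{i=1}^n(\omega_i\wedge M)|Y_i-x_i^T\beta|+\lambda\sum_{j\notin A}|\beta_j|.$$

This is a linear program. Define

$$\mathcal T(A)=\{j:|\hat\beta_j(A)|>\theta\},\qquad A_0=\emptyset,\qquad A_{m+1}=\mathcal T(A_m).$$

The iteration, and the idea of proving contraction through a cone inequality, are those of Zhang (2013) for least squares. Here Theorem 1 provides the curvature that the argument needs.

Write $\operatorname{dist}(\xi,\xi')^2=\sum_i(|\xi_i-\xi_i'|\wedge2M)^2$. Since $(|y|\wedge2M)^2\le2M|y|$, inequality (7) implies

$$P\{\text{no }\xi'\in\mathcal A\text{ has }\operatorname{dist}(\xi,\xi')\le C\sqrt t\}\le e^{-t}/P(\xi\in\mathcal A). \tag{14}$$

**Proposition 4** *Assume (C.1)–(C.3) and $h_S\log(2s)\le c$. There is a Borel set $\mathcal A$ with $P(\xi\in\mathcal A)\ge1/2$ and the following properties. For each $\xi\in\mathcal A$, at most $\epsilon n/4$ of the $|\xi_i|$ exceed $M-2$. Moreover, there is $\delta^\circ$ supported on $S$ such that, with $g=X^T\psi^M(\xi,X\delta^\circ)$,*

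$$g_S=0,\qquad \|g\|_\infty\le C\sqrt{n\log p},\qquad \|\delta^\circ\|_\infty\le C\sqrt{\frac{\log p}n},\qquad \|X\delta^\circ\|_\infty\le\frac r2 .$$

*Proof* Let $\mathcal G$ be the symmetric set on which at most $\epsilon n/4$ of the $|\xi_i|$ exceed $M-2$. Markov's inequality gives $P(\xi\in\mathcal G)\ge3/4$.

Put $\phi_i^M(z,v)=\psi_i^M(z,\bar v)-d_i(v-\bar v)$. This function is odd in $(z,v)$, and is nonincreasing and Lipschitz in $v$. It changes by at most $|z-z'|\wedge2M$ when $z$ is replaced by $z'$. It equals $\phi_i$ when $|z|\le M-1$, because $|\psi_i(z,\bar v)-z|\le3f_+r\le1$.

For $\xi\in\mathcal G$, the loss with scores $\phi_i^M(\xi_i,\cdot)$ is therefore strongly convex on vectors supported on $S$, by (C.3). Let $\delta^\circ(\xi)$ be its minimizer there. Put $v^\circ=X\delta^\circ$ and $g=X^T\phi^M(\xi,v^\circ)$, so that $g_S=0$.

Take $\xi,\xi'\in\mathcal G$ and put $\gamma=\delta^\circ(\xi)-\delta^\circ(\xi')$. Subtracting the two stationarity equations gives

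$$f_-\kappa^2n\|\gamma\|^2\le K\sqrt n\,\|\gamma\|\operatorname{dist}(\xi,\xi').$$

The columns of $X$ have norm at most $K\sqrt n$. Hence $\delta_j^\circ$, $v_i^\circ$ and $g_j$ are odd functions on $\mathcal G$ that are Lipschitz for $\operatorname{dist}$, with respective constants $C/\sqrt n$, $C\sqrt{h_{S,i}}$ and $C\sqrt n$.

For an odd function $H$ with Lipschitz constant $\Lambda$, both $\mathcal G\cap\{H\le0\}$ and $\mathcal G\cap\{H\ge0\}$ have probability at least $3/8$. By (14),

$$P(\xi\in\mathcal G,\ |H|>C\Lambda\sqrt t)\le6e^{-t}.$$

Use $t=\log(96p)$ for the $\delta_j^\circ$ and $g_j$. This removes probability at most $1/8$.

For each $v_i^\circ$ with $h_{S,i}>0$, use $t=c'/h_{S,i}$, with $c'$ so small that the threshold is at most $r/2$. The other $v_i^\circ$ vanish. This removes at most

$$6\sum_ie^{-c'/h_{S,i}}\le6sh_S^{-1}e^{-c'/h_S}\le1/8.$$

Let $\mathcal A$ be what remains of $\mathcal G$. On it, $\phi^M(\xi,v^\circ)=\psi^M(\xi,v^\circ)$. □

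**Theorem 4** *Assume (C.1)–(C.3). There are constants $c_1,C_1,C_2$ with the following property. Suppose that $h_S\log(2s)\le c_1$ and*

$$C_1\sqrt{n\log p}\le\lambda\le\frac{c_1n}{\sqrt s},\qquad \theta\ge\frac{C_2\lambda}n,\qquad \min_{j\in S}|\beta_{0j}|\ge2\theta. \tag{15}$$

*Put $q=\lambda^2/(C_1^2n)\ge\log p$. Then, with probability at least $1-4e^{-2q}$, we have $A_m=S$ for all $m>\log_2s$.*

*Proof* Fix a nonrandom set $A$ whose symmetric difference with $S$ has size $k=|A\triangle S|\le s$. We show that

$$P\{|\mathcal T(A)\triangle S|>k/2\}\le2e^{-2(k+1)q}. \tag{16}$$

By (C.3) the columns in $A$ are linearly independent, so Theorem 1 applies with $J(\beta)=\lambda\|\beta_{A^c}\|_1$. We may thus replace $\hat\beta(A)$ by $\tilde\beta$. Let $Q(\delta)$ be the loss in (3), as a function of $\delta=\beta-\beta_0$.

Apply (14) to the set of Proposition 4, with $t=2(k+1)q$. If $C_1$ is large, then outside an event of the probability in (16) there is $\xi'\in\mathcal A$ with

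$$K\sqrt n\operatorname{dist}(\xi,\xi')\le\lambda\sqrt{k+1}/8. \tag{17}$$

Let $\delta^\circ$ and $g$ be the vectors attached to $\xi'$. For large $C_1$ and $C_2$, we have $\|g\|_\infty\le\lambda/2$ and $\|\delta^\circ\|_\infty\le\theta/2$. Moreover,

$$-\nabla Q(\delta^\circ)=g+X^T\Delta,\qquad \|\Delta\|\le\operatorname{dist}(\xi,\xi').$$

For small $c_1$, (15) and (17) give $\operatorname{dist}(\xi,\xi')^2\le\epsilon n/4$. Hence at most $\epsilon n/2$ of the $|\xi_i|$ exceed $M-1$.

Put $c_2=r\sqrt\epsilon/(56K)$. Let $\gamma$ be the vector $\tilde\beta-\beta_0-\delta^\circ$, shortened to length $c_2$ if it is longer. By convexity, $\tilde Z(\beta_0+\delta^\circ+\gamma)\le\tilde Z(\beta_0+\delta^\circ)$. With $O=(S\cup A)^c$, this gives

$$\begin{aligned}0\le B&:=Q(\delta^\circ+\gamma)-Q(\delta^\circ)-\gamma^T\nabla Q(\delta^\circ)\\&\le g^T\gamma+\|\Delta\|\|X\gamma\|+\lambda\|\gamma_{S\setminus A}\|_1-\lambda\|\gamma_O\|_1\\&\le\|\Delta\|\|X\gamma\|+\lambda\sqrt k\|\gamma\|-\tfrac12\lambda\|\gamma_O\|_1 .\end{aligned}$$

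Since $|S\cup A|\le2s$, (13) gives $\|X\gamma\|\le K\sqrt n(3\|\gamma\|+\|\gamma_O\|_1/\sqrt s)$. Using (17) and $k+1\le2s$, we obtain

$$0\le B\le2\lambda\sqrt{k+1}\,\|\gamma\|-\tfrac14\lambda\|\gamma_O\|_1. \tag{18}$$

Hence $\|\gamma\|_1\le9\sqrt{2s}\|\gamma\|\le13\sqrt s\|\gamma\|$. By (13) again,

$$\|X\gamma\|\le14K\sqrt n\,c_2=r\sqrt{\epsilon n}/4,$$

so $|x_i^T\gamma|>r/2$ for at most $\epsilon n/4$ rows.

At least $(1-\epsilon)n$ rows therefore have both $|\xi_i|\le M-1$ and $|x_i^T\gamma|\le r/2$. For these rows, $\psi_i^M(\xi_i,\cdot)$ has slope at most $-f_-$ between $x_i^T\delta^\circ$ and $x_i^T(\delta^\circ+\gamma)$. The other rows contribute nonnegative terms to $B$. By (C.3), $B\ge f_-\kappa^2n\|\gamma\|^2/2$. Together with (18), this gives

$$\|\gamma\|\le\frac{4\lambda\sqrt{k+1}}{f_-\kappa^2n}.$$

For small $c_1$ the right side is less than $c_2$, so no shortening took place.

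Every index in $\{j:|\tilde\beta_j|>\theta\}\triangle S$ must have $|\gamma_j|\ge\theta/2$. If $C_2\ge16/(f_-\kappa^2)$, the number of such indices is at most $4\|\gamma\|^2/\theta^2\le(k+1)/4$. Being an integer, it is at most $k/2$, including when $k=0$. This proves (16).

There are at most $p^k$ sets with $|A\triangle S|=k$, and

$$\sum_{k\ge0}2p^ke^{-2(k+1)q}\le4e^{-2q}.$$

Outside an event of this probability, $\mathcal T$ at least halves the distance to $S$ for all $A$ with $|A\triangle S|\le s$ simultaneously. Since $|A_0\triangle S|=s$, induction gives $|A_m\triangle S|\le2^{-m}s$. □

### 4.2 Oracle property

Let $\hat S=A_m$ for some $m>\log_2s$. As (C.3) implies $s\le n$, the choice $m=\lfloor\log_2n\rfloor+1$ always suffices. Using fresh exponential weights, compute the $N$ unpenalized fits of Sect. 3.2 on the variables in $\hat S$. Let $\hat\beta$ be their average, with zeros outside $\hat S$.

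**Theorem 5** (Oracle property) *Assume the conditions of Theorem 4. Suppose also that $\lambda^2/n\to\infty$, $N\to\infty$ and $h_S\log(sN)\le c$. Then:*

(a) $P(\hat S=S)\to1$.

(b) *For any nonzero $\ell\in\mathbb R^S$, $\ell^T(\hat\beta_S-\beta_{0S})/\sigma_\ell\xrightarrow{d}N(0,1)$, where $\sigma_\ell$ is computed from the columns in $S$.*

(c) *The perturbation standard error is ratio-consistent for $\sigma_\ell$, and both intervals of Theorem 3 have asymptotic coverage $1-\alpha$.*

*Proof* Part (a) follows from Theorem 4. On the event $\hat S=S$, the fits coincide with those computed on the nonrandom set $S$ with the same weights. Theorem 3 applies to the latter. □

*Remark 3* Condition (15) can be met as soon as $n\ge Cs\log p$ and $\min_{j\in S}|\beta_{0j}|\ge C\sqrt{\log p/n}$. For $s\le p/2$, a signal of this order is necessary for exact selection even with Gaussian designs and errors (Wainwright 2009). No irrepresentable condition is used.

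*Remark 4* Suppose that the first part of (C.3) holds and that $\|X\delta\|_1\ge\kappa'n\|\delta\|$ on the cone in (C.3). This is an $L_1$ restricted eigenvalue condition of the kind used by Wang (2013). By (13), deleting $\epsilon n$ rows lowers $\|X\delta\|_1$ by at most $14K\sqrt\epsilon\,n\|\delta\|$. Hence the second part of (C.3) holds with $\kappa=\kappa'/2$ and $\epsilon=\{\kappa'/(28K)\}^2$. If the entries of $X$ are also bounded, then $h_S=O(s/n)$. The leverage conditions then follow from $n\ge Cs\log p$ when $N\le p$.

## 5 Three examples

Each example has $p$ groups of $m$ observations, with one indicator variable for each group. The contrast is $\ell=(1/p,\dots,1/p)^T$.

### 5.1 Failure of the unperturbed estimator

Let $m$ be even, with $m/\log p\to\infty$ and $m/p\to0$. Add one observation with $x_0=\ell$, so that $n=pm+1$. Let all errors be uniform on $[-1,1]$. Then $h\le1/m$ and $\sigma_\ell^2=1/n$, and Theorem 3 applies with $N=p$.

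Let $U_j^-<U_j^+$ be the two middle errors in group $j$. The loss of that group is flat between them and has slope at least 2 in absolute value outside. Away from its kink, the extra observation contributes slope $\pm1/p$ in each coordinate. Hence $\hat\beta_{L_1}-\beta_0$ is uniquely $U^+$ if $e_0>\ell^TU^+$, and uniquely $U^-$ if $e_0<\ell^TU^-$.

The variables $U_j^\pm$ have mean $\pm1/(m+1)$ and variance $m/(m+1)^2$. One of the two cases therefore occurs with probability tending to one, and

$$\frac{\ell^T(\hat\beta_{L_1}-\beta_0)}{\sigma_\ell}=\operatorname{sgn}(e_0)\frac{\sqrt n}{m+1}+O_p(1).$$

Here $\sqrt n/(m+1)\sim p/\sqrt n\to\infty$. The usual interval $\ell^T\hat\beta_{L_1}\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_\ell$ has coverage tending to zero. The same interval centred at $\ell^T\bar\beta$ has coverage tending to $1-\alpha$.

### 5.2 The logarithmic factor

Let $p=5^m$ and $n=pm$, so that $h=1/m\to0$ and $h\log p=\log5$. Let each error be uniform on $[-1,1]$ with probability $1/2$, and equal to $p$ or $-p$ with probability $1/4$ each. Conditions (C.1) and (C.2) hold with fixed constants.

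Since $p4^{-m}\to\infty$, with probability tending to one some group has all its errors equal to $p$. The corresponding coordinate of $\bar\beta-\beta_0$ then equals $p$. The coordinates are independent and symmetric. Given their absolute values, their sum is therefore at least as large in modulus as the largest of them with probability at least $1/2$. Thus

$$P\{|\ell^T(\bar\beta-\beta_0)|\ge1\}\ge1/2-o(1),$$

while $\sigma_\ell\to0$. So $h\to0$ alone does not give the normal limit in Theorem 3(b).

### 5.3 Asymmetric errors

Let $n=pm$ with $m\to\infty$, and let $e_i=u_i+u_i^2/2$, where $u_i$ is uniform on $[-1/2,1/2]$. Weighted medians commute with increasing maps. Each coordinate of $\hat\beta^*-\beta_0$ therefore has the form $V+V^2/2$, where $V$ is the weighted median of $m$ of the $u_i$.

The variable $V$ is bounded and symmetric, and Theorem 2 with one parameter gives $EV^2\sim1/(2m)$. Since $\sigma_\ell=1/(2\sqrt n)$, the statistic $\ell^T(\bar\beta-\beta_0)/\sigma_\ell$ has bounded variance and mean asymptotic to $\sqrt{hp}/2$. Thus the bias order in Theorem 2 is attained. Without (C.2), the conclusion of Theorem 3(b) can fail when $hp\to\infty$.

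## 6 Discussion

Random perturbation is usually viewed as a way to imitate the distribution of the $L_1$ estimator. Theorem 1 shows that it also regularizes the problem. Each perturbed fit solves a linear program, yet under (C.1) its law is that of an estimator with a locally strongly convex loss. Section 5.1 shows that the perturbed fits can give correct inference where the original estimator does not. The practical change is small: centre the interval at the average of the fits already computed.

Proposition 1 applies to any convex loss. For the check loss at level $\gamma$, the analogue of Theorem 1 follows by multiplying the positive and negative parts of $\psi_i$ by $\gamma$ and $1-\gamma$. The inference and selection theorems here are proved only for the median. The tuning constants in (15) and the cap $M$ depend on the constants in the conditions. We have not shown that the BIC rule of Xu and Ying (2010) chooses suitable values in this regime.
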